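\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Xv}{\mathbf{X}}
\newcommand{\Yv}{\mathbf{Y}}
\newcommand{\Zv}{\mathbf{Z}}
\newcommand{\Wv}{\mathbf{W}}
\newcommand{\Vv}{\mathbf{V}}
\newcommand{\Uv}{\mathbf{U}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\Hm}{\mathsf{H}}
\newcommand{\Dm}{\mathsf{D}}
\newcommand{\Qm}{\mathsf{Q}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\E}{\mathrm{E}}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cl}{cl}

\title{A Short Proof of a High-SNR Capacity Bound for Invertible Vector Gaussian Channels Under Product Amplitude Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
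Vector Gaussian channels with a fixed invertible matrix and a bounded input region of Cartesian product form are considered. Favano, Ferrari, Magarini, and Barletta gave a capacity upper bound for these channels and argued that it is tight at high signal-to-noise ratio (SNR). A short, self-contained proof of both statements is presented. Tightness is proved when the region and its closure have the same positive volume, and this condition is shown to be necessary outside a trivial case. The bound itself rests on entropy subadditivity, as in the original proof. The simplification lies in the tightness, which is obtained from Jensen's inequality and dominated convergence, without whitening, convex geometry, or an exchange of limit and maximum. The same use of Jensen's inequality yields their low-SNR bound and their closed-form per-antenna bound.
\end{abstract}

\section{Introduction}

When each power amplifier of a transmitter drives its own group of antennas, the admissible inputs form a Cartesian product of bounded sets. The study of capacity with bounded inputs goes back to Smith~\cite{Smith}, who shows that the optimal input of the scalar Gaussian channel is discrete. In~\cite{McKellips}, McKellips bounds the scalar capacity in closed form. The authors of~\cite{TKB} extend his bound to balls by means of a test output density, a method developed in~\cite{LM}. General channel matrices and regions are treated in~\cite{Dytso}, which includes a lower bound based on the entropy power inequality (EPI).

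In~\cite{FFMB}, Favano, Ferrari, Magarini, and Barletta adapt an argument of~\cite[Appendix~F]{Li} to product regions and invertible matrices. Their main result has two parts. The capacity is at most a sum of sub-channel capacities plus a log-determinant term~\cite[Theorem~1]{FFMB}, and this bound approaches the EPI bound at high signal-to-noise ratio (SNR)~\cite[Lemma~1]{FFMB}.

The second part carries the difficulty. Its proof in~\cite{FFMB} whitens each sub-channel, evaluates three asymptotic expressions, and recombines their determinants. It also moves the small-noise limit inside a maximum over input laws. Since the optimal law varies with the noise, this step needs an estimate that is uniform in the input, and the proof does not give one.

For convex regions, such an estimate follows from the sphere packing bound of~\cite{SP}, which builds on~\cite{JA} and uses Steiner's formula, intrinsic volumes, and large deviations. The work closest to our argument is~\cite{Koch}, which treats planar regions without convexity and also allows non-Gaussian noise and an average power constraint. It uses a piecewise test density with a heavy tail, four error estimates, and an iterated limit.

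\subsection*{Contributions}

We prove both parts of the main result of~\cite{FFMB}. The bound is proved for all bounded product regions. Its tightness is proved when the region and its closure have the same positive volume, which covers every nontrivial case in which it is true.

Two observations shorten the proof. First, after the noise entropy is added to the capacity and to its bounds, only output entropies have to be compared. The whitening matrices and the divergent terms disappear. Second, the output is never farther from the input region than the norm of the noise. With a suitable test function, this gives the uniform estimate in one line.

For the bound taken alone we claim no new idea. It is a single application of entropy subadditivity, here as in~\cite{FFMB}, and we only shorten the calculation. The gain is in the proof of the result as a whole.

We also recover the low-SNR bound and the closed-form per-antenna bound of~\cite{FFMB}. For the latter, memorylessness of the exponential law replaces the Bessel and Marcum function calculations of~\cite{TKB}.

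\subsection*{Paper Organization}

Sec.~\ref{S:model} fixes the model. Sec.~\ref{S:main} treats the high and low SNR regimes, with Theorems~\ref{T:high} and~\ref{T:low} and Lemma~\ref{L:gap} numbered as in~\cite{FFMB}. Sec.~\ref{S:PA} covers the per-antenna constraint, and Sec.~\ref{S:end} gives a summary.

\subsection*{Notation}

Vectors are bold, matrices are sans serif, and logarithms are natural. Differential entropy is $h$, and $\mathsf{I}_n$ is the identity matrix of order $n$. A set $\mathcal{A}$ has closure $\cl\mathcal{A}$ and Lebesgue measure $\Vol(\mathcal{A})$. Its Euclidean distance from a point $\vv$ is $d(\vv,\mathcal{A})$.

\section{Channel Model}\label{S:model}

The channel is
\begin{align}
\Yv=\Hm\Xv+\Zv,
\end{align}
where $\Hm$ is a fixed, known, invertible real $N\times N$ matrix, and $\Zv\sim\mathcal{N}(\mathbf{0},\sigma^2\mathsf{I}_N)$, with $\sigma>0$, is independent of $\Xv$. With probability one, the input lies in
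\begin{align}\label{E:region}
\sX=\sX_1\times\dots\times\sX_K .
\end{align}
Each $\sX_i\subset\mathbb{R}^{N_i}$ is a nonempty Borel set whose points have norm at most $R>0$, and $\sum_iN_i=N$. The capacity $C$ is the supremum of $I(\Xv;\Yv)$ over these inputs. High SNR means $\sigma\to0$ with $\Hm$ and $\sX$ fixed.

As in~\cite{FFMB}, we use the equivalent output
\begin{align}
\Vv\triangleq\Hm^{-1}\Yv=\Xv+\Wv ,
\end{align}
whose noise $\Wv$ has covariance $\Dm=\sigma^2\Hm^{-1}\Hm^{-T}$. Let $\Xv_i$, $\Wv_i$, $\Vv_i$ be the blocks determined by~\eqref{E:region}. The covariance of $\Wv_i$ is the $i$th diagonal block $\Dm_i$ of $\Dm$. Define the largest output entropies
\begin{align}
S\triangleq\sup_{\Xv\in\sX}h(\Vv),\qquad
S_i\triangleq\sup_{\Xv_i\in\sX_i}h(\Vv_i),
\end{align}
where the suprema are over input laws. The capacities of the channel and of its $i$th sub-channel are then
\begin{align}\label{E:cap}
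C=S-h(\Wv),\qquad C_i=S_i-h(\Wv_i).
\end{align}

\section{Main Results}\label{S:main}

Let $\Uv$ be $\Vv$ or one of its blocks. Its density $p$ is a mixture of translates of a Gaussian by bounded vectors. Hence $p>0$ and $|\log p|$ grows at most quadratically, so $h(\Uv)$ is finite. For any integrable $q>0$ with $\E|\log q(\Uv)|<\infty$, Jensen's inequality gives $\E\log(q(\Uv)/p(\Uv))\le\log\int q$, that is,
\begin{align}\label{E:gibbs}
h(\Uv)\le\log\int q\;-\;\E\log q(\Uv).
\end{align}
This is the classical Gibbs inequality~\cite{CT}. Each upper bound below comes from one choice of $q$.

\subsection{High SNR regime}

\begin{theorem}\label{T:high}
For the channel of Sec.~\ref{S:model} and every $\sigma>0$,
\begin{align}
C\le\overline{C}_1\triangleq\sum_{i=1}^KC_i
+\frac12\log\frac{\prod_{i=1}^K\det\Dm_i}{\det\Dm}.
\end{align}
\end{theorem}

\begin{proof}
By the formula for Gaussian entropy, the last term is $\sum_ih(\Wv_i)-h(\Wv)$. Thus
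\begin{align}\label{E:C1}
\overline{C}_1=\sum_iS_i-h(\Wv),
\end{align}
and by~\eqref{E:cap} the claim is $S\le\sum_iS_i$. With $q$ the product of the densities of the $\Vv_i$, \eqref{E:gibbs} gives $h(\Vv)\le\sum_ih(\Vv_i)\le\sum_iS_i$.
\end{proof}

We now compare $\overline{C}_1$ with the EPI bound~\cite{Dytso}
\begin{align}
\underline{C}\triangleq\frac N2\log\left(1+\frac{\Vol(\Hm\sX)^{2/N}}{2\pi e\sigma^2}\right).
\end{align}
Only this expression is needed, and not the EPI itself. Since $h(\Wv)=\frac N2\log(2\pi e\sigma^2|\det\Hm|^{-2/N})$, it can be written as
\begin{align}\label{E:epi}
\underline{C}=\frac N2\log\left(\Vol(\sX)^{2/N}
+\frac{2\pi e\sigma^2}{|\det\Hm|^{2/N}}\right)-h(\Wv).
\end{align}

\begin{lemma}\label{L:gap}
Suppose that $\Vol(\cl\sX)=\Vol(\sX)>0$, as is the case when the $\sX_i$ are compact and have positive volume. Then
\begin{align}
\lim_{\sigma\to0}\big(\overline{C}_1-\underline{C}\big)
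=\lim_{\sigma\to0}\big(\overline{C}_1-C\big)=0 .
\end{align}
\end{lemma}

\begin{proof}
By \eqref{E:cap}, \eqref{E:C1}, and \eqref{E:epi}, it suffices to show that $S$ and $\sum_iS_i$ tend to $\log\Vol(\sX)$. We have
\begin{align}
\log\Vol(\sX)&\overset{(a)}{\le}S\overset{(b)}{\le}\sum_iS_i\nonumber\\
&\overset{(c)}{\le}\log\int e^{-d(\vv,\sX)^2/\sigma}\,\mathrm{d}\vv
+\frac{\tr\Dm}{\sigma}.\label{E:chain}
\end{align}
For $(a)$, take $\Xv$ uniform on $\sX$. The density of $\Vv$ is then at most $1/\Vol(\sX)$ everywhere.\footnote{If the closed support of the input is required to lie in $\sX$ and $\sX$ is not closed, use uniform laws on compact subsets whose volumes approach $\Vol(\sX)$. Nothing else in the paper changes.} Step $(b)$ was proved above. For $(c)$, apply~\eqref{E:gibbs} to $\Vv_i$ with $q_i=e^{-d(\cdot,\sX_i)^2/\sigma}$. Every admissible input satisfies $d(\Vv_i,\sX_i)\le\|\Wv_i\|$, so
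\begin{align}
S_i\le\log\int q_i+\frac{\tr\Dm_i}{\sigma}.
\end{align}
Summing over $i$ gives $(c)$, because $\sum_id(\vv_i,\sX_i)^2=d(\vv,\sX)^2$.

Now let $\sigma\to0$. The last term of~\eqref{E:chain} is a constant times $\sigma$. The integrand is integrable because $\sX$ is bounded, and it decreases to the indicator of $\cl\sX$. By dominated convergence, the right end of~\eqref{E:chain} tends to $\log\Vol(\cl\sX)$, which equals the left end.
\end{proof}

This completes the proof of the main result.

\begin{remark}
Up to scaling, the integral in~\eqref{E:chain} is Hadwiger's form of the Wills functional~\cite{Hadwiger}, which Mourtada~\cite{Mourtada} relates to universal coding of Gaussian data. Flat test densities with Gaussian tails also appear in~\cite{TKB}. In both of these uses the tail has the width of the noise. Here its width is of order $\sqrt{\sigma}$, which tends to zero but is much larger than the noise. For this reason the crude estimate $d(\Vv_i,\sX_i)\le\|\Wv_i\|$ is enough.
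\end{remark}

\begin{remark}
The volume condition is not written in~\cite{FFMB}, but it excludes no nontrivial case in which $\overline{C}_1-\underline{C}\to0$.

If $\Vol(\sX)=0$, then $\underline{C}=0$. The log-determinant term does not depend on $\sigma$, and by data processing the $C_i$ cannot decrease as $\sigma$ decreases. Since $\overline{C}_1\ge C\ge0$, the gap tends to zero only in the trivial case where both bounds are identically zero.

If $\Vol(\sX)>0$, then
\begin{align}\label{E:exact}
\lim_{\sigma\to0}\big(\overline{C}_1-\underline{C}\big)
=\log\frac{\Vol(\cl\sX)}{\Vol(\sX)} .
\end{align}
Indeed, any input in $\cl\sX_i$ is a pointwise limit of finitely valued inputs in $\sX_i$. Their output densities $p_m$ converge pointwise to its output density $p$, and all are bounded by the maximum $M$ of the noise density. Fatou's lemma for $p_m\log(M/p_m)\ge0$ gives $h(p)\le\liminf_m h(p_m)\le S_i$. So closing $\sX_i$ leaves $S_i$ unchanged. Applied to $\cl\sX$, the chain~\eqref{E:chain} then gives $\sum_iS_i\to\log\Vol(\cl\sX)$, and~\eqref{E:exact} follows. For example, the limit is $\log2$ for $\sX=[0,1]\cup(\mathbb{Q}\cap[-1,0])$.
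\end{remark}

\subsection{Low SNR regime}

The second bound of~\cite{FFMB} is the classical water-filling converse~\cite{CT}, which corresponds to a Gaussian $q$. Let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of $\Dm$. Put $P_j=\max\{\mu-\lambda_j,0\}$, with $\mu>0$ chosen so that $\sum_jP_j=KR^2$.

\begin{theorem}\label{T:low}
For the channel of Sec.~\ref{S:model} and every $\sigma>0$,
\begin{align}
C\le\overline{C}_2\triangleq\frac12\sum_{j=1}^N\log(P_j+\lambda_j)-\frac12\log\det\Dm .
\end{align}
Moreover, $\overline{C}_2\to0$ as $\sigma\to\infty$.
\end{theorem}

\begin{proof}
Let $\Qm$ be obtained from $\Dm$ by replacing each eigenvalue $\lambda_j$ with $P_j+\lambda_j\ge\mu$. Since $\|\Xv\|^2\le KR^2$, and $\Wv$ is centered and independent of $\Xv$,
\begin{align}
\E\big[\Vv^T\Qm^{-1}\Vv\big]
\le\sum_{j=1}^N\left(\frac{P_j}{\mu}+\frac{\lambda_j}{P_j+\lambda_j}\right)=N .
\end{align}
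Each summand equals one because either $P_j=0$ or $P_j+\lambda_j=\mu$. With $q(\vv)=e^{-\vv^T\Qm^{-1}\vv/2}$, \eqref{E:gibbs} gives $S\le\frac12\log\det(2\pi e\Qm)$. Subtracting $h(\Wv)$ proves the bound. Finally, $0\le\overline{C}_2\le KR^2/(2\min_j\lambda_j)$, and each $\lambda_j$ is proportional to $\sigma^2$.
\end{proof}

\section{Per-Antenna Constraint}\label{S:PA}

Suppose now that each of $K=N/2$ antennas sends a complex symbol of modulus at most $R$. Then $\sX_i$ is the closed disc of radius $R$, and $\Hm$ is the real form of an invertible complex matrix. Thus $\Dm$ is the real form of a positive definite Hermitian matrix, so $\Dm_i=\delta_i\mathsf{I}_2$ with $\delta_i>0$. Put $A_i=R/\sqrt{\delta_i}$.

The closed-form bound of~\cite{FFMB} is obtained by inserting the following estimate, due to~\cite[Eq.~(32)]{TKB}, into Theorem~\ref{T:high}. We keep the test function of~\cite{TKB}, but center the polar coordinates at the input.

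\begin{lemma}
Under the per-antenna constraint,
\begin{align}
C_i\le\log\left(1+\sqrt{\frac\pi2}\,A_i+\frac{A_i^2}{2e}\right).
\end{align}
\end{lemma}

\begin{proof}
Rescale so that $\Dm_i=\mathsf{I}_2$ and $\sX_i$ has radius $A_i$. Let $q=1$ on the disc and $q=e^{1-d(\cdot,\sX_i)^2/2}$ outside it. Write $\Wv_i=\rho\boldsymbol{\Theta}$ with $\rho=\|\Wv_i\|$. Then $\rho^2/2$ is exponential with mean one and is independent of $(\Xv_i,\boldsymbol{\Theta})$.

Condition on $(\Xv_i,\boldsymbol{\Theta})$, and let $\rho_0\ge0$ be the distance at which the ray from $\Xv_i$ in direction $\boldsymbol{\Theta}$ leaves the disc. The output lies outside the disc exactly when $\rho>\rho_0$, and in that case
\begin{align}
d(\Vv_i,\sX_i)^2\le(\rho-\rho_0)^2\le\rho^2-\rho_0^2 .
\end{align}
By memorylessness, $(\rho^2-\rho_0^2)/2$ has mean one given $\rho>\rho_0$. Hence $\E\log q(\Vv_i)\ge0$, and~\eqref{E:gibbs} gives $S_i\le\log\int q$. Here
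\begin{align}
\int q&=\pi A_i^2+2\pi e\int_0^\infty(A_i+s)e^{-s^2/2}\,\mathrm{d}s\nonumber\\
&=\pi A_i^2+2\pi e\big(1+\sqrt{\pi/2}\,A_i\big).
\end{align}
Subtracting $h(\Wv_i)=\log(2\pi e)$ from the bound on $S_i$ ends the proof.
\end{proof}

\section{Conclusion}\label{S:end}

For invertible Gaussian channels with bounded product input regions, the main result of~\cite{FFMB} reduces to the chain~\eqref{E:chain}. Its middle inequality is the capacity bound. Its two ends meet at high SNR whenever the region and its closure have the same positive volume. Two further test functions give the low-SNR bound and, for discs, the closed-form per-antenna bound.

\begin{thebibliography}{13}

\bibitem{Smith}
J.~G. Smith, ``The information capacity of amplitude- and variance-constrained scalar Gaussian channels,'' \emph{Information and Control}, vol.~18, no.~3, pp. 203--219, 1971.

\bibitem{McKellips}
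A.~L. McKellips, ``Simple tight bounds on capacity for the peak-limited discrete-time channel,'' in \emph{Proc. IEEE ISIT}, 2004, p.~348.

\bibitem{TKB}
A.~Thangaraj, G.~Kramer, and G.~B\"ocherer, ``Capacity bounds for discrete-time, amplitude-constrained, additive white Gaussian noise channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~7, pp. 4172--4182, 2017.

\bibitem{LM}
A.~Lapidoth and S.~M. Moser, ``Capacity bounds via duality with applications to multiple-antenna systems on flat-fading channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, no.~10, pp. 2426--2467, 2003.

\bibitem{Dytso}
A.~Dytso, M.~Goldenbaum, S.~Shamai, and H.~V. Poor, ``Upper and lower bounds on the capacity of amplitude-constrained MIMO channels,'' in \emph{Proc. IEEE GLOBECOM}, 2017, pp. 1--6.

\bibitem{FFMB}
A.~Favano, M.~Ferrari, M.~Magarini, and L.~Barletta, ``The capacity of fading vector Gaussian channels under amplitude constraints on antenna subsets,'' arXiv:2207.01266, 2022.

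\bibitem{Li}
L.~Li, S.~M. Moser, L.~Wang, and M.~Wigger, ``On the capacity of MIMO optical wireless channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~9, pp. 5660--5682, 2020.

\bibitem{SP}
A.~Favano, M.~Ferrari, M.~Magarini, and L.~Barletta, ``A sphere packing bound for vector Gaussian fading channels under peak amplitude constraints,'' arXiv:2111.13179, 2021.

\bibitem{JA}
V.~Jog and V.~Anantharam, ``A geometric analysis of the AWGN channel with a $(\sigma,\rho)$-power constraint,'' arXiv:1504.05182, 2015.

\bibitem{Koch}
T.~Koch, A.~Martinez, and A.~Guill\'en i F\`abregas, ``The capacity loss of dense constellations,'' in \emph{Proc. IEEE ISIT}, 2012, arXiv:1205.5522.

\bibitem{CT}
T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006.

\bibitem{Hadwiger}
H.~Hadwiger, ``Das Wills'sche Funktional,'' \emph{Monatshefte f\"ur Mathematik}, vol.~79, pp. 213--221, 1975.

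\bibitem{Mourtada}
J.~Mourtada, ``Universal coding, intrinsic volumes, and metric complexity,'' arXiv:2303.07279, 2023.

\end{thebibliography}

\end{document}
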